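# Full Abstraction for Reverse Handlers over Smooth Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanada, Hoshino, Hirai and Katsumata introduced reverse handlers for programming backpropagation, and proved that a free strong promonad gives them a sound and adequate semantics. We strengthen adequacy to full abstraction for total and for partial smooth maps. We assume that polynomial maps are definable, that primitives have nonempty domains, and that fresh operation symbols are available. The free model is not fully abstract for their calculus. We construct a model that is, by identifying networks whose calls can be partitioned into classes that stay synchronous in both the forward and the backward pass. For total analytic networks this is a form of colour refinement, and for programs encoding graphs it is fractional isomorphism. No bound on the nesting of handlers in contexts suffices. When a heap with a real-valued cell is added, the free model becomes fully abstract, up to identifying nowhere-defined computations.

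## 1 Introduction

Neural networks are routinely rewritten: layers are reordered, computations are shared, and unused parts are removed. When programmers can choose the backward behaviour of each layer, a rewriting that preserves inference may still change training. We therefore want to know which rewritings are valid under every choice.

The calculus of Sanada, Hoshino, Hirai and Katsumata [1] makes this question precise. Layers are algebraic operations of an arrow calculus [2], and a *reverse handler* implements each operation by a forward and a backward clause. Their main results are soundness and adequacy of an interpretation in a free strong promonad. These imply that commands with equal denotations are contextually equivalent. They leave open the converse, *full abstraction* [3].

In this paper we determine contextual equivalence exactly, for both of the categories used in the examples of [1]: total smooth maps and partial smooth maps. Our main observation is that, without a heap, calls of an operation are anonymous. A handler learns about a call only through the values and cotangents that reach it, and nested handlers repeat this exchange.

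Turning this observation into a theorem raises three challenges.

**Challenge 1.** The right equivalence is coarser than reordering of calls, but finer than treating operations as functions. We describe it by partitions of the calls that are respected by a network and by its reverse derivative.

**Challenge 2.** Nested handlers take derivatives of every order, and the primitives may be partial and non-analytic. We work with Taylor series along individual runs. Symmetry of second derivatives shows that the required property survives every further handler.

**Challenge 3.** A distinguishing context has no state, cannot number the calls, and resumes each continuation exactly once. We store the information collected so far in a scalar potential, whose gradient delivers it to the right calls.

Our results hold under Assumption 3.1: primitives are smooth with nonempty open domains, polynomial maps are definable, and there are infinitely many operation symbols of each type. The contributions are as follows.

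1. We construct an explicit quotient of the free model and prove that it is sound, adequate and fully abstract for the heap-free calculus of [1] (Theorem 5.3).
2. For the heap extension used in the examples of [1], with at least one real-valued cell, contextual equivalence is equality in the free model, except that all nowhere-defined computations are equivalent (Theorem 5.4).
3. For total analytic networks, the heap-free equivalence is given by a finite partition refinement. If all primitives are total, we also obtain a complete invariant (Theorem 6.1).
4. The heap-free equivalence contains fractional graph isomorphism as a special case, and contexts of bounded handler depth do not determine it (Propositions 6.2 and 6.3).

## 2 Overview

Let $o$ be an operation from reals to reals, and suppose that there is no heap.

### 2.1 Operations vs Functions

Consider the commands

$$\mathtt{let}\ y\Leftarrow o(x)\ \mathtt{in}\ \lfloor y+y\rfloor,
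\qquad
\mathtt{let}\ y_1\Leftarrow o(x)\ \mathtt{in}\ \mathtt{let}\ y_2\Leftarrow o(x)\ \mathtt{in}\ \lfloor y_1+y_2\rfloor .$$

They agree whenever $o$ is interpreted as a function. However, a handler whose backward clause returns the constant $1$ yields $1$ for the first and $2$ for the second. Handlers can count calls.

### 2.2 Symmetry vs Synchrony

For a nonempty simple graph $G$ on $\{1,\dots,n\}$, put

$$P_G=\mathtt{let}\ y_1\Leftarrow o(x)\ \mathtt{in}\ \cdots\ \mathtt{let}\ y_n\Leftarrow o(x)\ \mathtt{in}\ \Big\lfloor \sum_{\{i,j\}\in G}y_iy_j\Big\rfloor .$$

Take for $G$ either a hexagon or two disjoint triangles. No reordering turns one command into the other. Yet in both, all six calls receive the same argument and give the same answer. Every vertex has two neighbours, so all calls also receive the same cotangent. We will show that this synchrony persists under any number of handlers, so the two commands are contextually equivalent. We will also show that every contextual equivalence arises from such a synchrony.

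## 3 Syntax and Operational Semantics

We recall the calculus of [1]. Types are finite products of base types. Terms $M$ are built from variables, constants, function symbols, sums, tuples, projections, $\mathtt{let}$, and the reverse derivative $\mathtt{rd}$ of Abadi and Plotkin [4]. Commands are

$$P,Q::=\lfloor M\rfloor\mid o(M)\mid \mathtt{let}\ x\Leftarrow P\ \mathtt{in}\ Q\mid \mathtt{rev\ handle}(M)\langle x_1,\dots,x_k\rangle.P\ \mathtt{with}\ H .$$

If the body $P$ has type $C$, the handler $H$ has a return clause from $C$ to $C$. For each operation $o:A\rightarrowtail B$ it has a forward clause from $A$ to $B\times D_o$ and a backward clause from $B\times D_o$ to $A$. Clauses are commands with no free variables other than their inputs. The body's inputs are $x_1,\dots,x_k$, and the handling command has the type of $M$. We take the pure environment $\Gamma$ of [1] to be empty, since no command binds its variables.

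**Assumption 3.1.**

1. The base types are $\mathtt{Real}(n)$, denoting $\mathbb R^n$, with a constant for every vector. Function symbols denote smooth maps with nonempty open domains. As in [1], they are closed under reverse derivatives, and evaluation of primitives and sums agrees with their denotations, including definedness.
2. Every polynomial map between types is denoted by a term.
3. There are infinitely many operation symbols of each type. A handler lists finitely many clauses. The other operations receive fixed default clauses that contain no handling command.

The function symbols of [1, §4] satisfy (2), because they include scalar and matrix–vector multiplication. We speak of the **total case** if all function symbols are total, and of the **partial case** otherwise. We identify types with the Euclidean spaces they denote.

We use the call-by-value reduction of [1, §5], with its omitted routine cases, such as evaluation inside tuples and differentiation of sums, read in the evident way. Inside an evaluation context $\mathcal F::=[-]\mid\mathtt{let}\ x\Leftarrow\mathcal F\ \mathtt{in}\ Q$, a step reduces a term, substitutes a returned value, or eliminates a handling command by the rewriting $\mathcal{RH}$ of [1].

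**Lemma 3.2 (termination).** *Every well-typed closed command reduces to $\lfloor V\rfloor$, to $\mathcal F[o(V)]$, or to a command stuck at an undefined application $\mathsf f(V)$, where $V$ is a value.*

**Definition 3.3.** We write $P\Downarrow a$ if $P\to^*\lfloor V\rfloor$ and $V$ denotes $a$. A *context* is a command with one hole, which may occur in a handled body or in a clause. For commands with the same environment and type, $P\simeq Q$ means that
$$K[P]\Downarrow a\iff K[Q]\Downarrow a$$
for all well-typed closing contexts $K$ and all $a$.

In [1, Example 5.12], reduction is extended so that unhandled $\mathsf{Get}$ and $\mathsf{Put}$ operations read and write a heap. We write $\simeq_{\mathrm{hp}}$ for the equivalence defined from this reduction, starting with the zero heap.

## 4 Categorical Semantics

Let $\mathbb X$ be the category of Euclidean spaces and smooth maps in the total case, and of smooth maps with open domains in the partial case. Its reverse derivative [5, 6] is $\mathsf R[f](x,v)=\mathrm Df(x)^{\top}v$.

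The free strong promonad $\mathcal A$ consists of expressions built from operations, $\mathrm{arr}(f)$ for $f$ in $\mathbb X$, composition $\ggg$ and strength $\mathrm{first}$, modulo the arrow laws [1, §7.1]. A command with inputs $X$ and type $Y$ denotes $[\![P]\!]\in\mathcal A(X,Y)$. We use the following result.

**Theorem 4.1 (soundness, [1, Theorem 8.1]).** *If $P$ is a well-typed closed command and $P\to P'$, then $[\![P]\!]=[\![P']\!]$.*

### 4.1 Networks

**Definition 4.2.** A *network* $N:X\to Y$ consists of a word $o_1\cdots o_n$ of operations and a map $F$, as follows. Its *nodes* are $I=\{0,\dots,n\}$. Node $0$ is the *root*, with a special label $o_0=\star$. The other nodes are *calls*. Put $(E_0,U_0)=(X,Y)$, and $(E_i,U_i)=(B,A)$ when $o_i:A\rightarrowtail B$. Then
$$F:\prod_{i\in I}E_i\longrightarrow\prod_{i\in I}U_i$$
is a morphism of $\mathbb X$ such that, for $i\ge1$, the component $F_i(z)$ depends only on $z_{<i}=(z_0,\dots,z_{i-1})$.

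Thus $z_0$ is the input and $F_0(z)$ the result, while $F_i(z)$ is the argument of call $i$ and $z_i$ its answer. We write $F_i(z)=f_i(z_{<i})$, where $f_i$ is smooth on the projection of $\operatorname{dom}F$, an open set. A network is *empty* if $\operatorname{dom}F=\emptyset$. Composition concatenates words and feeds the first result into the second network.

**Lemma 4.3.** *The strong promonad $\mathcal A$ is isomorphic to that of networks. If the clauses of $H$ denote $r,q_o^{\mathrm f},q_o^{\mathrm b}$, then its interpretation sends $N$ to the following network $H(N)$:*

$$
\begin{aligned}
&\text{input }z_0;\\
&\text{for }i=1,\dots,n:\quad (z_i,d_i)\Leftarrow q^{\mathrm f}_{o_i}(f_i(z_{<i}));\\
&v_0\Leftarrow r(F_0(z));\\
&\text{for }i=n,\dots,1:\quad v_i\Leftarrow q^{\mathrm b}_{o_i}(\mathsf R[F](z,v)_i,\ d_i);\\
&\text{return }\mathsf R[F](z,v)_0 .
\end{aligned}\tag{1}
$$

The second loop makes sense because $\mathsf R[F](z,v)_i$ involves only $v_0$ and the $v_j$ with $j>i$.

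By compositionality, a context $K$ acts on arbitrary networks, with $[\![K[P]]\!]=K[[\![P]\!]]$. A network with input space $\mathbb R^0$ *returns* $a$ if it has no calls and is defined with result $a$.

**Lemma 4.4.** *For closed $P$, we have $P\Downarrow a$ if and only if $[\![P]\!]$ returns $a$. With a heap, $P$ returns $a$ if and only if all calls of $[\![P]\!]$ are heap operations and answering them according to the heap gives a point $z\in\operatorname{dom}F$ with $F_0(z)=a$.*

### 4.2 Balanced Maps

A *marked space* is a Euclidean space $E$ with a linear subspace $L_E$, whose elements are called *synchronous*. Products are marked componentwise.

**Definition 4.5.** A smooth partial map $f:E\rightharpoonup U$ *preserves synchrony* at $p\in L_E\cap\operatorname{dom}f$ if the induced map $L_E\rightharpoonup U/L_U$ has zero Taylor series at $p$. It is *balanced* at $p$ if, in addition, $\mathsf R[f]$ preserves synchrony at $(p,v)$ for every $v\in L_U$.

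**Lemma 4.6.** *Projections and synchronous constants are balanced. Balanced maps are closed under tupling and composition, at corresponding points. If $f$ is balanced at $p$, then $\mathsf R[f]$ is balanced at $(p,v)$ for every $v\in L_U$.*

### 4.3 Synchronization

An *oracle* $\omega$ is a family of arbitrary functions $\omega_o:A\to B$, one for each $o:A\rightarrowtail B$. A *run* of $N$ on $(x,\omega)$ is a point $p\in\operatorname{dom}F$ with $p_0=x$ and $p_i=\omega_{o_i}(F_i(p))$ for all calls $i$. There is at most one run, since its entries are determined successively.

For $N,N':X\to Y$, put $J=I\sqcup I'$ and $\mathbf F=F\times F'$. A partition of $J$ whose classes have constant labels marks the domain and codomain of $\mathbf F$: a vector is synchronous if it is constant on each class.

**Definition 4.7.** Such a partition is a *colouring* if the two roots form a class. A colouring is *admissible* if

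- in the total case, $N$ and $N'$ use the same set of operation symbols;
- in the partial case, every class meets both $I$ and $I'$.

A *synchronization* of runs $p,p'$ is an admissible colouring for which $(p,p')$ is synchronous and $\mathbf F$ is balanced at $(p,p')$. We write $N\sim N'$ if, for every $(x,\omega)$, either neither network has a run, or both do and the runs have a synchronization.

This definition does not mention contexts or the syntax of commands. Synchronized runs have equal results, since the roots form a class.

**Proposition 4.8.** *The relation $\sim$ is reflexive and symmetric, and is preserved by composition and strength. If $N\sim N'$ and corresponding clauses of $H$ and $H'$ are related by $\sim$, then $H(N)\sim H'(N')$.*

## 5 Full Abstraction

We first identify quantities that contexts can measure. Give each node the variables $e_i=(z_i,v_i)\in E_i\times U_i$, and put

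$$S(e)=\sum_{i\in I}v_i\cdot F_i(z),\qquad\text{so that}\qquad \nabla_iS=\big(\mathsf R[F](z,v)_i,\ F_i(z)\big).\tag{2}$$

Fix $X$, $Y$ and a finite set $O$ of labels containing $\star$.

**Definition 5.1.** A *probe* $\sigma$ is an expression that denotes, in each network $X\to Y$ with labels in $O$, a family $(\sigma_i)_{i\in I}$ of smooth real functions of $e$. Probes are generated by two rules.

1. Given probes $\sigma^1,\dots,\sigma^k$, with $k\ge0$, and polynomials $(h_o)_{o\in O}$, form
$$i\mapsto h_{o_i}(e_i,\nabla_iS,\sigma_i^1,\dots,\sigma_i^k).$$
2. Given probes $\sigma,\tau$ and constant vectors $u=(u_o)_{o\in O}$, form
$$(\partial_{\tau u}\sigma)_i=\sum_{j\in I}\tau_j\,u_{o_j}\cdot\nabla_j\sigma_i .$$

**Lemma 5.2 (definability).** *Let $\sigma$ be a probe, $x\in X$, and $\omega$ a polynomial oracle. There is a closing context $K$ such that, for every $N$ with labels in $O$, the network $K[N]$ returns if and only if $N$ has a run $p$ on $(x,\omega)$. In that case it returns $\sigma_0(p,0)$.*

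*Given also a function symbol $\mathsf g$ and a polynomial map $\theta$ from $\mathbb R$ to its argument type, there is a closing context that returns if and only if this run exists and $\theta(\sigma_i(p,0))\in\operatorname{dom}[\![\mathsf g]\!]$ for every call $i$.*

Together with Proposition 4.8, this yields the main theorem.

**Theorem 5.3 (full abstraction).** *Under Assumption 3.1, in both the total and the partial case, $\sim$ is a congruence. The quotient $\mathcal A/{\sim}$ is a strong promonad on which reverse handlers act, and it is a sound and adequate model of the heap-free calculus. For all commands $P,Q$ with the same environment and type,*
$$P\simeq Q\iff[\![P]\!]\sim[\![Q]\!].$$

A heap lets a handler number the calls, and this changes the answer.

**Theorem 5.4 (full abstraction with a heap).** *Under Assumption 3.1, suppose that some heap location stores a real number. Then $P\simeq_{\mathrm{hp}}Q$ if and only if $[\![P]\!]=[\![Q]\!]$ or both networks are empty. In particular, in the total case $\mathcal A$ is fully abstract for $\simeq_{\mathrm{hp}}$.*

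## 6 Analytic Networks and Examples

Suppose that $F$ and $F'$ are total and real analytic, as they are for programs built from linear algebra and the Swish activation. Call a partition of $J$ with constant labels *stable* if the gradients (2) are synchronous at every synchronous $e$. Here we use $S$ on $I$ and $S'$ on $I'$.

*Refinement* starts from the partition by labels. In each round, it splits the classes according to the restrictions of the gradients to the current synchronous subspace. By induction on rounds, every stable partition refines each stage. Hence refinement reaches the coarsest stable partition in at most $|J|$ rounds.

Applying refinement to $N$ alone gives classes $c$, their sizes $m_c$, and the common restriction $\bar F_c$ of the $F_i$ with $i\in c$. It is a function of one variable $\bar z_d$ per class. Join $c$ and $d$ if $\bar F_c$ depends on $\bar z_d$ or $\bar F_d$ depends on $\bar z_c$. The *core* of $N$ is the connected component of the root, together with its labels, sizes and maps $\bar F_c$.

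**Theorem 6.1.** *For total analytic networks $N,N':X\to Y$, the following are equivalent.*

1. *$N\sim N'$.*
2. *There is a stable admissible colouring.*
3. *Refinement ends in an admissible colouring.*

*In the total case, these hold if and only if $N,N'$ use the same set of operation symbols and have the same core, up to renaming classes.*

In particular, $\simeq$ is decidable for commands whose primitives and constants are given by polynomials with rational coefficients. Their networks are computed by (1), and refinement only tests polynomial identities.

A partition of the vertices of a graph is *equitable* if the number of neighbours of a vertex in any class depends only on the class of that vertex. Graphs $G,G'$ are *fractionally isomorphic* if and only if $G\sqcup G'$ has an equitable partition in which each class has equally many vertices from both graphs [7, 8].

**Proposition 6.2.** *For the commands of §2.2, $P_G\simeq P_{G'}$ if and only if $G$ and $G'$ are fractionally isomorphic.*

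The hexagon and the two triangles are therefore equivalent. Thus $\mathcal A$ is not fully abstract without a heap, even after independent calls are allowed to commute.

**Proposition 6.3.** *For every $k\ge1$, there are polynomial commands with two calls that are contextually inequivalent without a heap, but are not separated by any context whose hole lies in at most $k$ handled bodies.*

## 7 Related Work

The calculus, its free model and its soundness theorem are due to Sanada, Hoshino, Hirai and Katsumata [1], building on [2, 4]. Their semantics is formulated over arbitrary reverse differential restriction categories. Full abstraction depends on which tests are definable, and our results concern their two concrete models. Their logical-relations theorem [1, Theorem 8.3] implies that every closed term reaches a value, so it needs total primitives. We use termination instead. The normal form behind Lemma 4.3 is familiar for arrows [9].

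For ordinary handlers, Biernacki, Lenglet and Polesiuk [10] characterize contextual equivalence by a bisimilarity, and Kura [11] studies complete categorical semantics. Simm, Lucatelli Nunes and Vákár [12] prove the correctness of reverse-mode differentiation for discrete-output effects. We know of no earlier characterization of contextual equivalence for reverse handlers.

The limits of anonymous computation go back to Angluin [13]. Synchronous subspaces and the word "balanced" come from coupled cell networks [14], and partition refinement for differential equations appears in [15]. Closest to Proposition 4.8, Joudaki et al. [16] show that equitable partitions of neurons are preserved by forward and backward passes, and that this property composes over modules. We additionally prove closure under repeated handling with arbitrary effectful clauses, and we prove the converse.

The function (2) comes from the variational account of backpropagation [17]. Probes are inspired by Butcher's elementary differentials [18] and by the characterization of colour refinement through trees [19, 20]. Their implementation adapts the known trick of obtaining a forward derivative from two reverse derivatives [21].

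## 8 Conclusion and Future Work

Under Assumption 3.1, we obtained fully abstract semantics for reverse handlers over total and partial smooth maps. Without a heap, equivalence is synchronization of runs. With a real-valued cell, it is equality of networks, apart from the empty ones.

As in [1], the language has neither conditionals nor recursion. Since synchronization concerns one run at a time, these are natural next extensions. We also leave open full abstraction for a fixed finite set of operation symbols.

## References

1. T. Sanada, K. Hoshino, K. Hirai, S. Katsumata. Programming backpropagation with reverse handlers for arrows. arXiv:2602.18090, 2026.
2. T. Sanada. Algebraic effects and handlers for arrows. *J. Funct. Program.*, 2024.
3. G. Plotkin. LCF considered as a programming language. *Theoret. Comput. Sci.*, 1977.
4. M. Abadi, G. Plotkin. A simple differentiable programming language. POPL 2020.
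5. R. Cockett et al. Reverse derivative categories. CSL 2020.
6. G. Cruttwell, J. Gallagher, D. Pronk. Categorical semantics of a simple differential programming language. arXiv:2101.10491, 2021.
7. G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. *Computing*, 1986.
8. M. Ramana, E. Scheinerman, D. Ullman. Fractional isomorphism of graphs. *Discrete Math.*, 1994.
9. S. Lindley. Algebraic effects and effect handlers for idioms and arrows. WGP 2014.
10. D. Biernacki, S. Lenglet, P. Polesiuk. A complete normal-form bisimilarity for algebraic effects and handlers. FSCD 2020.
11. S. Kura. On complete categorical semantics for effect handlers. arXiv:2602.03275, 2026.
12. D. Simm, F. Lucatelli Nunes, M. Vákár. Backpropagation for effectful languages I. arXiv:2607.13935, 2026.
13. D. Angluin. Local and global properties in networks of processors. STOC 1980.
14. I. Stewart, M. Golubitsky, M. Pivato. Symmetry groupoids and patterns of synchrony in coupled cell networks. *SIAM J. Appl. Dyn. Syst.*, 2003.
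15. L. Cardelli, M. Tribastone, M. Tschaikowski, A. Vandin. Symbolic computation of differential equivalences. POPL 2016.
16. A. Joudaki et al. Barriers for learning in an evolving world: mathematical understanding of loss of plasticity. ICLR 2026; arXiv:2510.00304.
17. Y. LeCun. A theoretical framework for back-propagation. Connectionist Models Summer School, 1988.
18. J. Butcher. Coefficients for the study of Runge–Kutta integration processes. *J. Austral. Math. Soc.*, 1963.
19. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
20. H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP 2018.
21. J. Townsend. A new trick for calculating Jacobian vector products. Online note, 2017.

## A Proofs for Section 3

**Proof of Lemma 3.2.** The depth of an $\mathtt{rd}$-term is one more than the largest depth of an $\mathtt{rd}$-term properly inside it, or $1$ if there is none. Define the depth of a handling command likewise, counting commands in its clauses. Depths are finite by Assumption 3.1(3).

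By induction along its defining equations, symbolic differentiation does not increase the largest depth in a term. Contracting an $\mathtt{rd}$-redex therefore decreases the multiset of depths of $\mathtt{rd}$-subterms. Every other term step preserves that multiset and removes a let, a sum, a projection or a function application. So term reduction terminates.

By induction along the equations for $\mathcal{RH}$, every handling command produced by eliminating a handler $H$ is a substitution instance of one in a clause of $H$. A handling step therefore decreases the multiset of depths of outermost handling commands. A let step preserves this multiset and removes one command-level let outside all handling commands. Term steps change neither quantity. So command reduction terminates. Induction on typing shows that closed irreducible commands have the stated forms. ∎

## B Proofs for Section 4

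**Proof of Lemma 4.3.** Networks satisfy the arrow laws, because the two sides of each law have the same word, domain and values. This gives a map from $\mathcal A$ to networks. Up to the order of product factors, every network is the image of a *history form*

$$\mathrm{arr}\langle f_1,\mathrm{id}\rangle\ggg\mathrm{first}(o_1)\ggg\cdots\ggg\mathrm{arr}\langle f_n,\mathrm{id}\rangle\ggg\mathrm{first}(o_n)\ggg\mathrm{arr}(g),\tag{3}$$

namely the one with $g=F_0$.

Conversely, distributing $\mathrm{first}$ turns any expression into an alternating composite of pure maps and terms $\mathrm{first}(o)$. Factor a pure map preceding $\mathrm{first}(o)$ as $\langle f,s\rangle=\langle f,\mathrm{id}\rangle;(\mathrm{id}\times s)$. The law
$$\mathrm{arr}(\mathrm{id}\times s)\ggg\mathrm{first}(o)=\mathrm{first}(o)\ggg\mathrm{arr}(\mathrm{id}\times s)$$
moves $s$ past the call. Working from left to right gives a history form.

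Taking $s$ to be a partial identity shows that restricting $f_i$ to an open set has the same effect as restricting $g$ to the cylinder over that set. We can thus first restrict $g$ to $\operatorname{dom}F$, and then restrict each $f_i$ to the projection of $\operatorname{dom}F$. The resulting expression is determined by its network. This proves injectivity.

In [1, §7.2–7.3], $H(N)$ is obtained by letting the factors of (3) act on the return clause. A factor $\mathrm{arr}(f)$ computes $f$, runs the continuation, and applies $\mathsf R[f]$. A factor $\mathrm{first}(o)$ runs the forward clause, the continuation and the backward clause, and passes the history component unchanged in both directions. The reverse derivative of $\langle f_i,\mathrm{id}\rangle$ adds $\mathsf R[f_i](z_{<i},v_i)$ to the cotangent of the history. Summing these contributions with that of $g$ gives (1). ∎

**Proof of Lemma 4.4.** By Theorem 4.1 we may replace $P$ by its normal form from Lemma 3.2. The network of $\lfloor V\rfloor$ returns $[\![V]\!]$. That of $\mathcal F[o(V)]$ has a call, and that of a command stuck at a primitive is empty. This proves the first claim.

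The network of $\mathcal F[o(V)]$ begins with $o$ applied to $[\![V]\!]$. Fixing the answer to $[\![W]\!]$ gives the network of $\mathcal F[\lfloor W\rfloor]$, which has one call fewer. The second claim follows by induction on the number of calls, for all initial heaps. ∎

**Proof of Lemma 4.6.** A map preserves synchrony at $p$ exactly when its restriction to $L_E$ has the same Taylor series at $p$ as a smooth map into $L_U$. Such maps are therefore closed under composition, tupling and sums. Projections and synchronous constants are balanced by inspection. Closure of balanced maps under composition and tupling follows from

$$\mathsf R[g\circ f](x,w)=\mathsf R[f]\big(x,\mathsf R[g](f(x),w)\big),$$
$$\mathsf R[\langle f,g\rangle](x,(v,w))=\mathsf R[f](x,v)+\mathsf R[g](x,w).$$

If $g$ preserves synchrony at $q$, differentiating along the synchronous subspace shows that $(y,u)\mapsto\mathrm Dg(y)u$ preserves synchrony at $(q,u)$ for every synchronous $u$. The Hessian of $x\mapsto v\cdot f(x)$ is symmetric, so
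$$\mathsf R[\mathsf R[f]]((x,v),u)=\big(\mathrm D(\mathsf R[f])(x,v)(u,0),\ \mathrm Df(x)u\big).$$
Applying the observation to $g=\mathsf R[f]$ and $g=f$ proves the last claim. ∎

**Proof of Proposition 4.8.** Symmetry is immediate. For reflexivity, pair each node with its copy. Strength adds an identity map at both roots, and preserves synchronizations.

A run of a composite consists of a run of the first network followed by a run of the second on its result. Synchronized runs have the same result, so the second networks start from the same input. Take the classes of calls from both synchronizations, together with the class of the roots. This colouring is admissible, and the combined map is balanced by Lemma 4.6.

For handlers, fix $(x,\omega)$. By symmetry, it suffices to suppose that $H(N)$ has a run, and to construct a run of $H'(N')$ and a synchronization.

*Step 1: the forward pass.* For a clause $q$, let $\hat q(a)$ be the result of its run on $(a,\omega)$, or $0$ if there is no run. Related clauses have runs on the same inputs and define the same function $\hat q$.

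The first components of the $\hat q_o^{\mathrm f}$ form an oracle. By (1), $N$ has a run $p$ on $x$ with this oracle. So $N'$ has a run $p'$, and the two have a synchronization $\approx$. Put $\mathbf p=(p,p')$. The vector $\mathbf a=\mathbf F(\mathbf p)$ is synchronous. So are the auxiliary values $d_i$, defined as the second components of $\hat q^{\mathrm f}_{o_i}(a_i)$.

*Step 2: the backward pass.* Consider the equations
$$v_i=\hat r(a_i)\quad\text{at the roots},\qquad
v_i=\hat q^{\mathrm b}_{o_i}\big(\mathsf R[\mathbf F](\mathbf p,\mathbf v)_i,d_i\big)\quad\text{at the calls}.$$
They are triangular, so simultaneous iteration from $0$ reaches their unique solution in finitely many steps. Each iterate is synchronous, because $\mathbf F$ is balanced at $\mathbf p$. Hence the solution $\mathbf v$ is synchronous.

Equivalent nodes therefore supply identical inputs to their clauses. All these clauses have runs. In the total case this is automatic. In the partial case, each class contains a node of $N$, whose clauses have runs because $H(N)$ has one. The default value $0$ is thus never used, and the runs of the clauses assemble into a run of $H'(N')$.

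*Step 3: the colouring.* For each class $c$ of calls, with label $o$, and each $s\in\{\mathrm f,\mathrm b\}$, choose a synchronization $\approx_{c,s}$ of the runs of $q^s_o$ and $q'^s_o$ on their common input. Choose one for the return clauses too.

Apart from the calls of the return clauses, a call of $H(N)$ or $H'(N')$ is a triple $(i,s,j)$, where $j$ is a call of the clause run for $i$. Identify $(i,s,j)$ with $(k,s,l)$ when $i,k$ lie in one class $c$ and $j\approx_{c,s}l$. Use the chosen colouring for the return clauses, and pair the roots.

The two runs are synchronous for this colouring. It is admissible in the partial case, because all the colourings used are. In the total case, $N,N'$ use the same operations and so do corresponding clauses. Hence so do $H(N),H'(N')$.

*Step 4: balance.* Let $\mathbf Q^s$ be the product of the maps of the $s$-clauses, over all calls in $J$. Mark the roots of these clause instances by $\approx$, and their calls by Step 3.

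We claim that $\mathbf Q^s$ is balanced at the runs just constructed. On a class $c$, copy the left half of a vector for $q_o^s,q'^s_o$ to each member of $c\cap I$, and its right half to each member of $c\cap I'$. This linear copying maps the synchronous subspace for $\approx_{c,s}$ onto the synchronous subspace for these instances. It commutes with the clause maps and their reverse derivatives, since both act separately on each instance. The required Taylor series therefore vanish.

Now let the inputs and the answers to the new calls vary near their values in the two runs. Compute the vector $\mathbf z$ of (1) by simultaneous iteration of the forward equations, starting from the constant $\mathbf p$. At the base point, every iterate equals $\mathbf p$. Hence every iterate is defined nearby and, by Lemma 4.6, is balanced. By triangularity, a fixed finite number of iterations gives the true $\mathbf z$.

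Compute the cotangents in the same way, starting from the constant $\mathbf v$. This iteration uses the return clauses, $\mathbf Q^{\mathrm f}$, $\mathbf Q^{\mathrm b}$, $\mathbf F$ and $\mathsf R[\mathbf F]$. The last is balanced by Lemma 4.6. The results of $H(N),H'(N')$ and the arguments of their calls are obtained from these maps by composition, tupling and projection. Their combined map is therefore balanced. ∎

## C Proofs for Section 5

**Proof of Lemma 5.2.** For $m\ge0$, give each node the variables $t_i=(e_i,w_i)$, with $w_i\in\mathbb R^m$. Choose distinct operation symbols $\mathsf{Out}:\mathbb R\rightarrowtail1$ and $\mathsf{In}^m_o$ for $o\in O\setminus\{\star\}$. The symbol $\mathsf{In}_o^m$ takes an argument of $o$ and returns a tuple $t_i$.

For smooth real functions $\psi_i(t)$, defined exactly when $z\in\operatorname{dom}F$, let $N\langle\psi\rangle$ be the network

$$
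\begin{aligned}
&\text{input }t_0;\\
&\text{for }i=1,\dots,n:\quad t_i\Leftarrow\mathsf{In}^m_{o_i}(f_i(z_{<i}));\\
&\text{for }i=n,\dots,1:\quad \mathsf{Out}(\psi_i(t));\\
&\text{return }\psi_0(t).
\end{aligned}
$$

Its *potential* is $\Psi=\sum_i\psi_i$. All contexts below are independent of $N$, and all their return clauses return the constant $1$.

*Step 1: creating a potential.* For polynomials $(h_o)_{o\in O}$, some context sends $N$ to $N\langle\psi\rangle$ with
$$\psi_i=h_{o_i}(t_i,\nabla_iS).\tag{4}$$
Handle the body $\mathtt{let}\ y\Leftarrow[-]\ \mathtt{in}\ \lfloor v_0\cdot y\rfloor$, with inputs $(z_0,v_0)$, as follows.

- On argument $a$, the forward clause of $o$ calls $\mathsf{In}^m_o(a)$ and obtains $t=(z,v,w)$. It answers $z$ and saves $(a,t)$.
- On cotangent $b$, the backward clause calls $\mathsf{Out}(h_o(t,(b,a)))$ and returns $v$.

By (1) and (2), the pair $(b,a)$ at call $i$ is $\nabla_iS$. The handling command returns $\nabla_0S$. Following it by $h_\star(t_0,-)$ gives (4).

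*Step 2: updating a potential.* Let $m'\ge m$, and let $t'_i$ extend $t_i$ by $m'-m$ further $w$-coordinates. For polynomials $(h_o)$, some context sends $N\langle\psi\rangle$ to $N\langle\psi'\rangle$ with
$$\psi'_i=h_{o_i}(t'_i,\nabla_{t_i}\Psi).\tag{5}$$
Handle the hole at input $t_0$, as follows.

- The clauses of $\mathsf{Out}$ make no calls, and its backward clause returns $1$.
- On argument $a$, the forward clause of $\mathsf{In}^m_o$ obtains $t'$ from $\mathsf{In}^{m'}_o(a)$. It answers $t$ and saves $t'$.
- On cotangent $b$, the backward clause of $\mathsf{In}^m_o$ calls $\mathsf{Out}(h_o(t',b))$ and returns $0$.

Every $\psi_j$ receives cotangent $1$, and every argument of an $\mathsf{In}$ call receives cotangent $0$. By (1), node $i$ therefore receives $\nabla_{t_i}\Psi$. Applying $h_\star(t'_0,-)$ to the result gives (5).

*Step 3: realizing probes.* Call a list of probes $\sigma^1,\dots,\sigma^m$ *realized* if some context sends every $N$ to a network $N\langle\psi\rangle$ with potential
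$$\Psi=\sum_{i\in I}\sum_{k=1}^m w_{ik}\,\sigma^k_i(e).$$
By (4), the list of coordinates of $\nabla_iS$, padded with zeros to a common length, is realized. We show that a realized list containing these can be extended by either rule of Definition 5.1.

Since $\sigma^k_i=\partial\Psi/\partial w_{ik}$, the polynomials in (5) may use all the $\sigma_i^k$. This handles the first rule. For the second, let $\tau$ be in the list. Introduce $m$ new coordinates $\bar w_i$ and take
$$\psi'_i=\tau_i\,u_{o_i}\cdot\nabla_{e_i}\Psi+\sum_k\bar w_{ik}\sigma_i^k .$$
Summing over $i$ and exchanging the order of summation gives
$$\Psi'=\sum_{j,k}w_{jk}(\partial_{\tau u}\sigma^k)_j+\sum_{j,k}\bar w_{jk}\sigma_j^k .$$
The new list contains the old one and every $\partial_{\tau u}\sigma^k$. By induction, every probe belongs to a realized list.

*Step 4: reading a probe.* Realize a list with $\sigma=\sigma^k$. Handle the resulting network at input $(x,0,0)$, treating $\mathsf{Out}$ as in Step 2. Let the forward clause of $\mathsf{In}^m_o$ answer $(\omega_o(a),0,0)$, and let its backward clause return $0$.

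No calls remain. The network is defined exactly when $N$ has a run $p$ on $(x,\omega)$. The $w_{0k}$-coordinate of its result is then $\sigma_0(p,0)$, and we return that coordinate.

The backward clause at call $i$ receives $\sigma_i(p,0)$ as a coordinate of its cotangent. For the last claim, let it apply $\theta$ and then $\mathsf g$ to that coordinate before returning $0$. ∎

**Proof of Theorem 5.3.** We prove, for arbitrary networks $N,N':X\to Y$, that

$$N\sim N'\iff\text{for all closing }K\text{ and all }a,\ \big(K[N]\text{ returns }a\iff K[N']\text{ returns }a\big).\tag{6}$$

This shows that $\sim$ is transitive, and hence a congruence by Proposition 4.8. Soundness passes to the quotient. Adequacy and full abstraction follow from (6) and Lemma 4.4.

Suppose that $N\sim N'$. Proposition 4.8 and induction on $K$ give $K[N]\sim K[N']$. If $K[N]$ returns $a$, then $K[N']$ has a run with result $a$. By admissibility it has no calls, so it returns $a$. The other direction is symmetric.

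Now suppose that the right side of (6) holds. Let $O$ contain the labels of both networks, and fix $(x,\omega)$.

*Existence of runs.* Attempt to compute both runs, one entry at a time. This consults $\omega$ at finitely many arguments, whether or not the attempts succeed. By interpolation, we may replace $\omega$ by a polynomial oracle with the same values there. Lemma 5.2 then shows that either both networks have runs or neither does. Suppose that they have runs $p,p'$.

*The colouring.* Evaluate probes at $(p,0)$ in $N$ and at $(p',0)$ in $N'$. For $i,j\in J$, put $i\approx j$ if every probe takes the same value at $i$ and $j$. Indicators of labels are probes, so classes have constant labels. By Lemma 5.2, the two roots are equivalent. Coordinates of $e_i$ are probes, so $(p,p')$ is synchronous.

There are finitely many classes, and any two are separated by a probe. Rescaling and multiplying such probes gives, for each class $c$, a probe $\tau^c$ with value $1$ on $c$ and $0$ elsewhere in $J$.

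*Admissibility in the total case.* Suppose that $o$ occurs in only one network. Handle both networks with a forward clause for $o$ that calls $o$, and with all other clauses for $O$ constant. Exactly one of the handled networks returns, a contradiction.

*Admissibility in the partial case.* Suppose that a class $c$ meets only one of $I,I'$. It is a class of calls. Choose a function symbol $\mathsf g$ and points $s_0\in\operatorname{dom}[\![\mathsf g]\!]$ and $s_1\notin\operatorname{dom}[\![\mathsf g]\!]$. The last part of Lemma 5.2, with the probe $\tau^c$ and $\theta(t)=s_0+t(s_1-s_0)$, separates the networks. This is again a contradiction.

*Balance.* Write $\tau u$ for the vector field whose $j$th component is $\tau_ju_{o_j}$. For a probe $\sigma$ and fields $\xi_1,\dots,\xi_k$ of this form, we claim that the family $\mathrm D^k\sigma_i[\xi_1,\dots,\xi_k]$ is denoted by a probe. This follows by induction on $k$ from $\partial_\xi(\tau u)=(\partial_\xi\tau)u$ and

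$$\mathrm D^{k+1}\sigma[\xi_1,\dots,\xi_k,\xi]
=\partial_\xi\big(\mathrm D^k\sigma[\xi_1,\dots,\xi_k]\big)-\sum_{l=1}^k\mathrm D^k\sigma[\xi_1,\dots,\partial_\xi\xi_l,\dots,\xi_k].$$

At the base point, the fields $\tau^cu$, taken jointly on $J$, span the synchronous subspace. Let $\sigma$ range over the coordinates of the gradients (2). If $i\approx j$, the claim shows that the gradients at $i$ and $j$ have equal derivatives of every order along that subspace.

By (2), $\mathbf F$ preserves synchrony at $(p,p')$, and $\mathsf R[\mathbf F]$ preserves it at $((p,p'),0)$. The latter map is linear in its cotangent argument. Modulo synchronous vectors, each coefficient of its restriction therefore has zero Taylor series at $(p,p')$. So it preserves synchrony at every synchronous cotangent. Thus $\approx$ is a synchronization. ∎

**Proof of Theorem 5.4.** The relation "equal or both empty" is preserved by composition and strength. By (1), it is also preserved by handling. Indeed, an empty body or return clause makes $H(N)$ empty. So does an empty clause for an operation occurring in $N$, and clauses for other operations have no effect. Lemma 4.4 now gives the "if" direction.

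Conversely, let $N=[\![P]\!]$ and $N'=[\![Q]\!]$ be distinct and not both empty. After possibly exchanging them, there is $p\in\operatorname{dom}F$ such that either the words differ, or $F'(p)$ is undefined or different from $F(p)$.

Consider a machine with states $-1,0,\dots,n$, starting in state $0$. In state $k$ with $0\le k<n$, it answers the call $o_{k+1}(F_{k+1}(p))$ by $p_{k+1}$ and moves to $k+1$. In every other situation, it answers a call by $0$ and moves to $-1$. Its final verdict is $1$ if the state is $n$ and the result is $F_0(p)$, and is $0$ otherwise. On input $p_0$, the network $N$ obtains verdict $1$, while $N'$ obtains $0$ or is undefined.

These two executions consult the answer, transition and verdict functions at finitely many points. Replace those functions by interpolating polynomials. Build a handler whose forward clauses run the machine, keeping its state in the real-valued cell. Its return clause writes the verdict to the cell and returns $0$, and its backward clauses return $0$. The context that handles its hole at $p_0$ and then reads the cell separates $P$ from $Q$, by Lemma 4.4. ∎

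## D Proofs for Section 6

**Proof of Theorem 6.1.** For (1)⇒(2), take a synchronization for the zero input and the zero oracle. An analytic function on a linear space with zero Taylor series at a point vanishes identically, so this colouring is stable.

For (2)⇒(1), compute the two runs by simultaneously iterating their defining equations from $0$. Stability makes every iterate synchronous, so the runs are synchronous. By equation (2), stability also makes $\mathbf F$ balanced there.

Items (2) and (3) are equivalent because a label-preserving coarsening of an admissible colouring is an admissible colouring.

Now consider the total case, and assume (3). The sets of operation symbols agree by admissibility. Refinement on $J$ restricts to refinement on each network, since each gradient depends only on the variables of its own network.

For a final class $c$, let $m_c=|c\cap I|$ and $m'_c=|c\cap I'|$, and let $g_c$ be the common restriction of its gradients. Write $\bar S,\bar S'$ for the restrictions of $S,S'$, with one variable per class. The chain rule gives
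$$\nabla_c\bar S=m_cg_c,\qquad\nabla_c\bar S'=m'_cg_c.\tag{7}$$
Suppose that $m_c=m'_c>0$, as holds at the root. Then $\nabla_c\bar S=\nabla_c\bar S'$. The neighbours of $c$ are determined by the mixed $z,v$ derivatives of these functions, so they agree in the two networks. For a neighbour $d$, symmetry of second derivatives gives
$$m_d\nabla_cg_d=\nabla_c\nabla_d\bar S=\nabla_c\nabla_d\bar S'=m'_d\nabla_cg_d,$$
and this function is not identically zero. Hence $m_d=m'_d>0$. By induction along paths, the cores have the same classes and sizes. Their maps agree, because $\bar F_c$ is the second component of $g_c$.

Conversely, suppose that the sets of operation symbols and the cores agree. Merge corresponding core classes, and keep all other classes of the two networks separate. We have $\bar S=\sum_dm_d\,\bar v_d\cdot\bar F_d$. Its core summands involve only core variables, and its other summands involve none. By (7), the gradient at a core class is thus determined by the core. The merged colouring is therefore stable, and it is admissible. ∎

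**Proof of Proposition 6.2.** In the network of $P_G$,
$$\nabla_iS=\Big(v_0\sum_{j:\{i,j\}\in G}z_j,\ z_0\Big)\quad(i\ge1),\qquad
\nabla_0S=\Big(\sum_{i\ge1}v_i,\ \sum_{\{i,j\}\in G}z_iz_j\Big).$$
A colouring is stable at the calls exactly when it is equitable. The first components at the two roots agree on synchronous vectors exactly when each class has equally many vertices from both graphs. These two conditions imply agreement of the second components, since each is half of $\sum_i z_i\sum_{j:\{i,j\}\in G}z_j$ for its graph. They also imply admissibility. Apply Theorems 6.1 and 5.3. ∎

**Proof of Proposition 6.3.** Let both commands call $o(x)$ twice, obtaining $y_1,y_2$. Let $P$ return $y_1+(y_1-y_2)^{k+1}$, and let $Q$ return $y_1$.

Suppose that there is a stable colouring. At $z=0$ with root cotangent $1$, the calls $1$ and $2$ of $P$ and the call $1'$ of $Q$ receive cotangents $1,0,1$. Hence the class of $2$ contains neither $1$ nor $1'$. Set $z$ to $1$ on that class and $0$ elsewhere. The results are $(-1)^{k+1}$ and $0$, contradicting stability. So $P\not\simeq Q$ by Theorems 6.1 and 5.3.

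Write $N=_sN'$ if the networks have the same word, the same runs on every $(x,\omega)$, and the same Taylor polynomials of degree $s$ at those runs. Every run of our commands has $y_1=y_2$, so $[\![P]\!]=_k[\![Q]\!]$.

By the chain rule and (1), the relation $=_s$ is preserved by composition, by strength, and by use as a clause. A run of $H(N)$ induces a run of $N$, as in Step 1 of Proposition 4.8, and (1) differentiates $F$ once. Hence $N=_sN'$ implies $H(N)=_{s-1}H(N')$ for $s\ge1$.

If the hole of $K$ lies in at most $k$ handled bodies, it follows that $[\![K[P]]\!]=_0[\![K[Q]]\!]$. By Lemma 4.4, $K$ does not separate $P$ from $Q$. ∎
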